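# Randomized Error Bounds for Newton-like Methods on Analytic Equations with Unknown Kantorovich Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Kantorovich type error bounds for Newton-like methods contain constants which the iteration does not reveal. For a polynomial system of degree at most $D$ in $n$ unknowns, we show that these constants need not be known. A randomized test, using only values of the system, certifies existence, local uniqueness and an error bound. It issues a false certificate with probability at most $\delta$, whatever the system.

If the Kantorovich type assumptions hold strictly, the test succeeds with probability at least $1-\delta$ after $O(\log(nD/\delta))$ evaluations, the implied factor depending on the unknown constants. Over the complex field, $O(\log n+\sqrt{\log D})$ evaluations suffice for fixed $\delta$. For fixed $\delta\le1/4$, and as long as they do not exceed $n$, both orders are optimal among algorithms which evaluate the system in its domain. Deterministic algorithms need $n$ evaluations. The upper bounds extend to holomorphic maps bounded by $e^D$, and to a class of compact perturbations of the identity in Banach spaces.

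AMS (MOS) Subject Classifications: 65G20, 65J15, 65Y20

Key Words: Newton-like methods, a posteriori error bounds, randomized verification, evaluation complexity

## Significance and Explanation

An error bound can be used only after its hypotheses have been checked, and this may cost far more than solving the equation. For polynomial and bounded analytic systems, this paper replaces that check by the solution of a randomly perturbed equation and a few evaluations at random distances from the computed solution. The probability of error refers only to the random numbers drawn. The equation is not assumed to be random.

## 1. Introduction

Consider an equation
$$F(x)=0 \tag{1.1}$$
on the open unit ball $\Omega$ of a Banach space $X$ over $\mathbb K=\mathbb R$ or $\mathbb C$, and a Newton-like method
$$x_{k+1}=x_k-A(x_k)^{-1}F(x_k),\qquad k\ge0. \tag{1.2}$$
Error bounds for (1.2) were given by Rheinboldt [13], Dennis [3], Miel [9] and Moret [10], and were unified and sharpened by Yamamoto [18]. They require a Lipschitz constant for $F'$ and bounds for $F'-A$ on a ball. The usual estimates of such constants from the iterates [4] are estimates from below, so they prove nothing about the error.

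Rigorous alternatives are Smale's $\alpha$-theory [16, 7] and interval methods [14], which use the Jacobian and a formula for $F$. The closest work to ours is that of Bürgisser, Cucker and Lairez [2], who estimate a variant of Smale's $\gamma$ for a black-box polynomial by a Monte Carlo method. Their number of evaluations is at least linear in the degree $D$. Forming a Jacobian from values takes at least $n$ evaluations.

We show that a number of evaluations logarithmic in both $n$ and $D$ suffices, and we find its exact order. Consider polynomial systems satisfying the assumptions of [18] strictly, with fixed constants. At a fixed confidence level, a certificate costs at most a multiple of
$$\log n+\log D\quad(\mathbb K=\mathbb R),\qquad\qquad \log n+\sqrt{\log D}\quad(\mathbb K=\mathbb C) \tag{1.3}$$
evaluations. When (1.3) is at most $n$, no algorithm evaluating $F$ in $\Omega$ achieves a smaller order. The reliability of the certificate does not depend on any Kantorovich type assumption.

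In §2 we verify a Lipschitz condition by sampling. The Remez inequality, applied to samples at one scale, would lose a factor exponential in $D$. We spread the samples over many scales and use the Carleman–Tsuji inequality, in the spirit of the log-log theorems of Levinson and Domar [6]. In §3 we combine this with a random right-hand side, a device taken from the condition estimators of Dixon [5] and Kenney and Laub [8]. The main theorem for (1.2) is proved in §4. The lower bounds are proved in §5. They use the resisting-oracle idea [11] and a planted direction, as in the logarithmic lower bound of Simchowitz, El Alaoui and Recht [15] for eigenvectors.

## 2. A Sampling Test for the Lipschitz Condition

Let $X$ be separable, with norm $\|\cdot\|$. Let $H\subseteq X$ be a Hilbert space with norm $|\cdot|\ge\|\cdot\|$ and orthonormal basis $\{e_j\}$. Inner products are linear in the first argument. Assume that
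$$w=\sum_j\xi_je_j$$
converges in $X$ almost surely, where the $\xi_j$ are independent standard Gaussian variables in $\mathbb K$, with $E|\xi_j|^2=1$. Then the embedding of $H$ in $X$ is compact and $E\|w\|^2<\infty$ [1]. Let $\nu\ge\max(2,E\|w\|^2)$ be given.

We assume that $F=I-C$ with $C:\Omega\to H$, and that one of the following holds for a given $D\ge2$:

**(P)** $C$ is the restriction of a continuous polynomial $X\to H$ of degree at most $D$.

**(B)** $C$ extends holomorphically to the unit ball of $X_{\mathbb C}$, with values in $H_{\mathbb C}$ and $|C|\le e^D$.

Here $X_{\mathbb C}=X$ in the complex case. In the real case it is the complexification with norm $\|x+iy\|=\sup_\theta\|x\cos\theta-y\sin\theta\|$.

For a system in $n\ge2$ unknowns, take $X=H=\mathbb K^n$ and $\nu=n$. The form $F=I-C$ is then no restriction. An infinite-dimensional example is the integral form of $-x''=P(x)$, $x(0)=x(1)=0$, with $P$ a polynomial. There $X$ is the space of continuous functions, $H=H^1_0$, $w$ is the Brownian bridge, and $\nu=2$.

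Fix $0<\delta\le1/2$ and put
$$\lambda_0=\begin{cases}\lceil64\log(\nu D/\delta)\rceil&(\mathbb K=\mathbb R),\\[2pt] \big\lceil64\log(\nu/\delta)+64\sqrt{\log D\,\log(1/\delta)}\,\big\rceil&(\mathbb K=\mathbb C).\end{cases} \tag{2.1}$$
For an integer $p\ge1$, let
$$\lambda=p\lambda_0,\qquad\omega=e^{-\lambda},\qquad\varepsilon=\begin{cases}1/4&(\mathbb K=\mathbb R),\\ \min\{1/4,\ \lambda/(16\log D)\}&(\mathbb K=\mathbb C).\end{cases}$$
These definitions give $\lambda\ge64$ and $\varepsilon\ge1/(16\lambda)$, and
$$3\nu\omega\le1,\qquad4\omega\le\varepsilon,\qquad\omega\le\delta^{64p},\qquad e^{-\varepsilon\lambda/2}\le\delta^{8p}. \tag{2.2}$$

For $a>0$, let $\mu_a$ be the law of a scalar $\zeta$ such that $\log|\zeta|$ is uniform on $[\log(\omega a),\log a]$. If $\mathbb K=\mathbb R$, then $\zeta>0$. If $\mathbb K=\mathbb C$, then $\arg\zeta$ is uniform and independent of $|\zeta|$.

We recall the Carleman–Tsuji inequality [17, Chapter III, pp. 112–117]. Let $U\ge0$ be continuous and subharmonic near $|\zeta|\le R$, and let $B(t)=\max_{|\zeta|=t}U$. Let $\theta(t)$ be the angular measure of $\{U>0\}$ on $|\zeta|=t$, with $\theta(t)=\infty$ if $U>0$ on the whole circle. Then
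$$B(r)\le9\sqrt2\,B(R)\exp\Big(-\pi\int_{2r}^{R/2}\frac{dt}{t\,\theta(t)}\Big),\qquad0<r\le R/4. \tag{2.3}$$

**Lemma 2.1.** *Let $\varphi$ be an $H_{\mathbb C}$-valued function, holomorphic near $|\zeta|\le2a$. Suppose that it is a polynomial of degree at most $D$, or is bounded by $2e^D$. If $\mu_a\{|\varphi|>1\}\le\varepsilon$, then $|\varphi(\zeta)|\le e$ for $|\zeta|\le\omega a/2$.*

*Proof.* Apply (2.3) to $U=\log^+|\varphi|$ with $r=\omega a/2$ and $R=2a$, and write the exponential factor as $e^{-\mathcal I}$.

In the real case, $U(t)=0$, and hence $\theta(t)\le2\pi$, on a subset of $[\omega a,a]$ of logarithmic measure at least $3\lambda/4$. Thus $\mathcal I\ge3\lambda/8$. In the complex case, Markov's inequality gives $\theta(t)\le4\pi\varepsilon$ on a subset of logarithmic measure at least $\lambda/2$. Thus $\mathcal I\ge\lambda/(8\varepsilon)=\max(\lambda/2,2\log D)$. In both cases $\mathcal I\ge\log D+\lambda/8$.

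For a polynomial, $B(R)\le B(r)+D\log(R/r)$. For a function bounded by $2e^D$, $B(R)\le D+\log2$. Either way $B(R)\le B(r)+2\lambda D$. If $B(r)>1$, then (2.3) gives
$$1\le13(1+2\lambda D)e^{-\mathcal I}\le27\lambda e^{-\lambda/8},$$
which is false for $\lambda\ge64$. Q.E.D.

Let $x,v\in X$ satisfy $\|x\|\le1-\omega$ and $\|v\|\le1$. The **sampling test at $(x,v)$** draws $\lambda$ independent points of the form
$$x+\zeta\tilde w,\qquad\tilde w=w'+\xi v.$$
Here $w'$ is a copy of $w$, $\xi$ is standard Gaussian, $\zeta$ has law $\mu_{\omega^3}$, and the three are independent. Call a point $y$ *bad* if $y\notin\Omega$ or $|C(y)-C(x)|>1$. The test is passed if no sampled point is bad.

**Theorem 2.2.** *Define $\Phi(u,s)=C(x+u+sv)$ near the origin of the Hilbert space $H\oplus\mathbb K$. Either the test is passed with probability at most $\delta^{8p}$, or*
$$\|\Phi''(u,s)\|\le\omega^{-15}\qquad\text{whenever }|(u,s)|\le\omega^6. \tag{2.4}$$

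*Proof.* If one sample is bad with probability greater than $\varepsilon/2$, the first alternative follows from (2.2). Suppose therefore that this probability is at most $\varepsilon/2$.

Fix $(u,s)$ of norm at most $\omega^5$, and put $x'=x+u+sv$. Given $\zeta$, the point $x'+\zeta\tilde w$ is obtained from $x+\zeta\tilde w$ by shifting the Gaussian coordinates of $(w',\xi)$ by a vector of norm at most $\omega^5/|\zeta|\le\omega$. Such a shift changes the law by at most $\omega$ in total variation. Also $E\|\tilde w\|^2\le3\nu$, so $\Pr(\|\tilde w\|>1/\omega)\le\omega$. Hence
$$\Pr\big(x'+\zeta\tilde w\text{ is bad, or }\|\tilde w\|>1/\omega\big)\le\varepsilon/2+2\omega\le\varepsilon.$$

By Fubini's theorem there is a vector $\tilde w$, with $\|\tilde w\|\le1/\omega$, for which the bad values of $\zeta$ have measure at most $\varepsilon$. The disc $\{x'+\zeta\tilde w:|\zeta|\le2\omega^3\}$ lies in the open unit ball of $X_{\mathbb C}$. Apply Lemma 2.1 to $C(x'+\zeta\tilde w)-C(x)$ and take $\zeta=0$. This gives
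$$|\Phi(u,s)-C(x)|\le e\qquad\text{for all }|(u,s)|\le\omega^5.$$

Now let $z,z'\in H\oplus\mathbb K$ with $|z|\le\omega^6$ and $|z'|=1$. The function $(\Phi(z+\zeta z')-C(x))/e$ has norm at most $1$ on the support of $\mu_{\omega^6}$. By Lemma 2.1 it has norm at most $e$ on the complex disc $|\zeta|\le\omega^7/2$. Cauchy's estimate gives $|\Phi''(z)(z',z')|\le8e^2\omega^{-14}$. Polarization costs at most a factor $2$, and (2.4) follows. Q.E.D.

## 3. A Principle for Certifying Error Bounds

It remains to verify that the derivative is invertible, without forming it. For $x\in H$, the **verification of level $p$** has three steps.

1. Draw $w$, and put $v=\omega w$ and $b=\omega^{19}v$. Check that $\|x\|\le1-\omega$ and $\|v\|\le1$.
2. Obtain a point $y\in b+H$ by any means. Check that
$$|y-x-b|\le\omega^{18},\qquad|F(x)|\le\omega^{23},\qquad|F(y)-b|\le\omega^{23}. \tag{3.1}$$
3. Run the sampling test at $(x,v)$ with fresh random numbers.

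This takes at most $\lambda+2$ evaluations of $F$, apart from the search for $y$. If all checks succeed, the following **certificate** is issued:

*The ball $S=\{z\in H:|z-x|\le\omega^{19}\}\subset\Omega$ contains exactly one solution $x^*$ of (1.1), and*
$$|z-x^*|\le2\omega^{-3}|F(z)|\qquad\text{for every }z\in S. \tag{3.2}$$

**Theorem 3.1.** *Assume (P) or (B), and let $x$ be chosen before $w$ is drawn. However $y$ is obtained, the probability that a false certificate is issued is at most $2\delta^{8p}$.*

*Proof.* By Theorem 2.2, applied conditionally on $w$, the probability that step 3 succeeds while (2.4) fails is at most $\delta^{8p}$. Consider the outcomes for which all checks succeed and (2.4) holds.

Let $T$ be the restriction to $H$ of the bounded operator $C'(x):X\to H$. It is compact. Put $u=y-x-b$. Taylor's formula for $\Phi$ gives
$$|C(y)-C(x)-Tu-\omega^{20}C'(x)w|\le\tfrac12\omega^{-15}(\omega^{36}+\omega^{38})\le\omega^{21}.$$
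Since $F(y)-b-F(x)=u-(C(y)-C(x))$, (3.1) implies
$$|(I-T)u-\omega^{20}C'(x)w|\le2\omega^{21}. \tag{3.3}$$

Suppose first that $|(I-T)^*\phi|<\omega^3$ for some unit vector $\phi\in H$. Choose $\phi$ depending only on $x$. Taking the inner product with $\phi$ in (3.3), we get
$$|\langle C'(x)w,\phi\rangle|\le3\omega.$$
But $\langle C'(x)w,\phi\rangle=\sum\xi_j\langle e_j,T^*\phi\rangle$ is Gaussian with standard deviation $|T^*\phi|\ge1/2$. The outcomes under consideration therefore have probability at most $6\omega\le\delta^{8p}$.

If there is no such $\phi$, then $I-T$ is invertible by the Fredholm alternative, and $\|(I-T)^{-1}\|\le\omega^{-3}$. By (2.4), the map
$$z\mapsto z-(I-T)^{-1}F(z)$$
has Lipschitz constant at most $\omega^{-3}\omega^{-15}\omega^{19}\le1/2$ on $S$. It moves $x$ by at most $\omega^{20}$, so it is a contraction of $S$ into itself. The contraction principle shows that the certificate is true. Q.E.D.

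## 4. A Certification Theorem for (1.2)

We obtain $y$ from the Newton-like method itself:
$$y_0=x_0,\qquad y_{k+1}=y_k-A(y_k)^{-1}(F(y_k)-b). \tag{4.1}$$
The following property is used only to show that the verification succeeds.

**(Y)** There are $\Lambda\ge2$ and $0<q<1$ such that $|C(x)-C(x')|\le\Lambda\|x-x'\|$ on $\Omega$. Moreover, for $\|b\|\le1/\Lambda$, the iteration (4.1) is well defined in $\Omega$ and converges to a solution $x^*(b)$ of $F(x)=b$, with
$$\|x^*(b)\|\le1-\frac1\Lambda,\qquad\|x^*(b)-x^*(0)\|\le\Lambda\|b\|,\qquad\|y_{k+j}-x^*(b)\|\le\Lambda q^j\|y_k-x^*(b)\|$$
for all $j,k\ge0$.

Property (Y) follows from the strict form of the assumptions in [18]. Write $A_0=A(x_0)$, and suppose that for $x,x'\in\Omega$,
$$\begin{aligned}
&\|A_0^{-1}(F'(x)-F'(x'))\|\le K\|x-x'\|,\qquad\|A_0^{-1}F(x_0)\|\le\eta,\\
&\|A_0^{-1}(A(x)-A_0)\|\le L\|x-x_0\|+\ell,\\
&\|A_0^{-1}(F'(x)-A(x))\|\le M\|x-x_0\|+m,
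\end{aligned} \tag{4.2}$$
with nonnegative constants, $K>0$ and $\ell+m<1$. Put $\bar K=\max(K,L+M)$, and assume
$$h=\frac{\bar K\eta}{(1-\ell-m)^2}<\frac12,\qquad t^*=\frac{(1-\ell-m)(1-\sqrt{1-2h})}{\bar K}<1-\|x_0\|. \tag{4.3}$$

**Lemma 4.1.** *Assume (4.2) and (4.3), and let $C:\Omega\to H$ be Lipschitz, as is automatic when $X=H$. Then (Y) holds. The numbers $\Lambda$ and $q$ depend only on the constants in (4.2), on $\|x_0\|$ and $\|A_0^{-1}\|$, and on the Lipschitz constant of $C$.*

*Proof.* Increase $\eta$ slightly, keeping (4.3). Then $F-b$ satisfies (4.2) for all sufficiently small $b$. Put
$$f(t)=\tfrac12\bar Kt^2-(1-\ell-m)t+\eta,\qquad g(t)=1-\ell-Lt,$$
and define $t_0=0$, $\eta_k=f(t_k)/g(t_k)$, $t_{k+1}=t_k+\eta_k$. Let $d_k=\|y_{k+1}-y_k\|$. The majorant estimates of [18, Theorem 4.1 and its proof] state that (4.1) converges to a solution, that $\|y_k-x_0\|\le t_k\le t^*$ and $d_k\le\eta_k$, and that
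$$d_{k+1}\le g(t_{k+1})^{-1}\big(\tfrac12K\eta_k+m+Mt_k\big)d_k.$$

Let $a_k=-f'(t_k)$ and $a=(1-\ell-m)\sqrt{1-2h}$. Then $a_k^2-2\bar Kf(t_k)=a^2$ and $g(t_k)\ge a_k\ge a$, so $\bar K\eta_k\le a_k/2$. Consequently
$$g(t_{k+1})-\big(\tfrac12K\eta_k+m+Mt_k\big)\ge a_k-\tfrac32\bar K\eta_k\ge a/4.$$
Thus $d_{k+1}\le qd_k$ with $q=1-a/4$, and $\|y_{k+j}-x^*(b)\|\le q^jd_k/(1-q)$. Since $\|A(y_k)^{-1}\|\le\|A_0^{-1}\|/a$ and $F$ is Lipschitz, $d_k$ is at most a constant times $\|y_k-x^*(b)\|$.

Finally, $\|I-A_0^{-1}F'(x)\|\le m+Kt^*\le1-a$ for $\|x-x_0\|\le t^*$. This gives $\|x^*(b)-x^*(0)\|\le\|A_0^{-1}b\|/a$. A sufficiently large $\Lambda$ now satisfies (Y). Q.E.D.

The **procedure** runs rounds $p=1,2,4,\dots$. In round $p$ it puts $k=p\lambda$, computes $x_k$ by (1.2), and applies the verification of level $p$ to $x=C(x_k)$. In step 2 it takes $y=b+C(y_k)$, with $y_k$ from (4.1). A round is abandoned if an iterate is undefined or leaves $\Omega$. The only numerical parameters supplied are $\nu$, $D$ and $\delta$.

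**Theorem 4.2.** *Let $F=I-C$ be as in §2, satisfying (P) or (B).*

*(i) For every $A$ and $x_0$, with probability at least $1-\delta$, all certificates ever issued by the procedure are true.*

*(ii) Assume also (Y). Put*
$$\kappa=\frac1{1-q}+\frac{\log\Lambda}{\lambda_0},$$
*and let $p$ be the least power of $2$ with $p\ge24\kappa$. With probability at least $1-\delta$, round $p$ issues a certificate whose ball contains $x^*=\lim x_j$. The rounds up to this one use at most $c\kappa^2\lambda_0$ evaluations of $F$ and linear solves with $A$, where $c$ is an absolute constant.*

*(iii) With $k$ and $\omega$ taken from the round in (ii), put $z_j=C(x_{j+k})$. Then $z_j\in S$ for all $j\ge0$. If the certificate is true, then*
$$\Big|\,\|x^*-x_j\|-\|z_j-x_j\|\,\Big|\le2\omega^{-3}|F(z_j)|\le\omega^{20}\|x^*-x_j\|. \tag{4.4}$$

The middle term of (4.4) is computable. Thus one certificate, with a fixed look-ahead, encloses the error of every iterate from both sides with relative accuracy $\omega^{20}$.

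*Proof.* (i) By Theorem 3.1, the probability of any false certificate is at most $\sum_{p\ge1}2\delta^{8p}\le\delta$.

(ii) The choice of $p$ gives $q^k\le\omega^{24}$ and $8\Lambda^3\omega\le1$. Except with probability $(\lambda+1)\omega\le\delta$, the vector $w$ and all $\lambda$ sampled vectors $\tilde w$ have norm at most $1/\omega$. We show that every check then succeeds.

By (Y), $\|y_k-x^*(b)\|\le2\Lambda\omega^{24}$, so
$$|y-x^*(b)|=|C(y_k)-C(x^*(b))|\le2\Lambda^2\omega^{24}.$$
Hence $\|y\|\le1-\omega$ and
$$|F(y)-b|\le(1+\Lambda)\,2\Lambda^2\omega^{24}\le\omega^{23}.$$
The same estimates with $b=0$ apply to $x$, and show that $x^*\in S$. Next,
$$|y-x-b|=|C(y_k)-C(x_k)|\le\Lambda(\Lambda\omega^{19}+4\Lambda\omega^{24})\le\omega^{18}.$$
Each sampled point is within distance $\omega^2$ of $x$. Since $\Lambda\omega^2\le1$, it is not bad.

Round $p'$ uses at most $4p'^2\lambda_0$ evaluations and at most as many solves. Summing over the powers of $2$ up to $p\le48\kappa$ gives the count.

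(iii) By (Y), $|z_j-x^*|\le\Lambda^2\omega^{24}\|x_j-x^*\|$. Since $z_0=x$, it follows that $z_j\in S$. The first inequality in (4.4) follows from (3.2). The second follows from $|F(z_j)|\le(1+\Lambda)|z_j-x^*|$. Q.E.D.

**Corollary 4.2.1.** *Let $F:\mathbb K^n\to\mathbb K^n$, $n\ge2$, be computed by linear operations and at most $s\ge1$ multiplications, with $s$ known. Assume (Y) with fixed $q$ and with $\Lambda$ bounded by a fixed power of $n$. For fixed $\delta$, the count in Theorem 4.2(ii) is $O(\log n+s)$ over $\mathbb R$ and $O(\log n+\sqrt s)$ over $\mathbb C$.*

This is the case $D=2^s$.

## 5. Optimality of the Number of Evaluations

Let $X=H=\mathbb K^n$ with $n\ge2$. Let $\mathcal G$ be the class of polynomial maps of degree at most $D$ such that
$$|F(0)|\le\tfrac14,\qquad\|F'(0)-I\|\le\tfrac12,\qquad\|F''\|\le\tfrac1{10}\ \text{ on }\Omega.$$
These satisfy (4.2) and (4.3) with $x_0=0$, $A=I$ and $h=1/10$.

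An **$N$-verifier** is a measurable, possibly randomized algorithm which adaptively obtains the exact values of $F$ at no more than $N$ points of $\Omega$. It must accept each $F\in\mathcal G$ with probability at least $3/4$. It must accept each polynomial map of degree at most $D$ without a zero in $\Omega$ with probability at most $1/4$. Theorem 4.2 with $\delta=1/4$ provides an $N$-verifier with $N$ of the order (1.3).

**Theorem 5.1.** *(i) A deterministic $N$-verifier has $N\ge n$.*

*(ii) There is an absolute constant $c>0$ such that every $N$-verifier satisfies*
$$N\ge\begin{cases}c\min\{n,\ \log n+\log D\}&(\mathbb K=\mathbb R),\\ c\min\{n,\ \log n+\sqrt{\log D}\}&(\mathbb K=\mathbb C).\end{cases}$$

We first construct a polynomial which is large at the origin and small at most other points.

**Lemma 5.2.** *Let $p\ge4$ be an integer and $0<\rho\le1/(12p)$. Put*
$$\Sigma=\{t\in\mathbb R:\rho\le|t|\le2\}\quad\text{or}\quad\Sigma=\{t\in\mathbb C:\rho\le|t|\le2,\ |\arg t|\ge3\pi/p\},$$
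*according as $\mathbb K=\mathbb R$ or $\mathbb C$. There is a polynomial $\psi_0$ over $\mathbb K$ with $|\psi_0(t)|\ge1$ for $|t|\le\rho^3$, and $|\psi_0(t)|\le1/2$ for all complex $t$ within distance $\rho^2$ of $\Sigma$. Its degree is at most $\rho^{-5}$ in the real case and $\rho^{-5p}$ in the complex case.*

*Proof.* In the real case take $\psi_0=2(1-t^2/9)^{\lceil100/\rho^2\rceil}$. If $t_0\in\Sigma$ and $|t-t_0|\le\rho^2$, then $|t^2-t_0^2|\le t_0^2/2$. Hence $|1-t^2/9|\le1-\rho^2/18$, which gives the upper bound. Bernoulli's inequality gives the lower bound.

In the complex case use the Mittag-Leffler function $\mathcal E(z)=\sum_jz^j/\Gamma(1+j/p)$. For $z\neq0$ with $|\arg z|>\pi/p$,
$$\mathcal E(z)=\frac p{2\pi i}\int\frac{\exp(\zeta^p)}{\zeta-z}\,d\zeta,$$
where the contour consists of the rays $\arg\zeta=\pm\pi/p$. This is [12, Theorem 1.1] with the circular part of the contour shrunk to the origin. On these rays $\zeta^p=-|\zeta|^p$, so $|\mathcal E(z)|\le p^2/|z|$ for $|\arg z|\ge2\pi/p$. The series gives $|\mathcal E(z)-1|\le1/4$ for $|z|\le1/8$.

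Put $z=t/(8\rho^3)$. If $t$ is within $\rho^2$ of $\Sigma$, then $|t|\ge\rho/2$ and $|\arg t|\ge2\pi/p$. Therefore $|\mathcal E(z)|\le16p^2\rho^2\le1/8$.

Since $\Gamma(1+y)\ge(y/e)^y$, the $j$th term of the series is at most $2^{-j}$ in modulus when $|t|\le3$ and $j\ge ep(2\rho^{-3})^p$. Truncation at that degree changes the sum by at most $1/8$. Let $\psi_0$ be twice the truncated sum. Q.E.D.

*Proof of Theorem 5.1.* Below, $c$ denotes positive absolute constants which may change from line to line. The estimates are made with the random numbers of the verifier fixed, and are then averaged.

Let $G$ be an $n\times n$ matrix of independent centered Gaussian entries with variance $\tau^2=1/(64n)$. Put
$$J=I-G,\qquad b=e_1/8,\qquad F_0(x)=Jx-b.$$
The event $\|G\|\le1/3$ implies $F_0\in\mathcal G$. It has positive probability, which tends to $1$ as $n\to\infty$.

On an affine map with this constant term, a run can be simulated by choosing orthonormal vectors $v_1,\dots,v_N$ adaptively and receiving their images $a_1,\dots,a_N$ under the linear part. All query points lie in the span of the $v_k$. Given the past, $g_k=Gv_k$ is centered Gaussian with covariance $\tau^2I$.

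*Step 1: residuals, and part (i).* In a run on $F_0$, put $V_k=\operatorname{span}(a_1,\dots,a_k)$ and $r_k=\operatorname{dist}(b,V_k)$. Computing a Gram determinant in two orders gives
$$r_k=r_{k-1}\,\frac{\operatorname{dist}(a_k,V_{k-1}+\mathbb Kb)}{\operatorname{dist}(a_k,V_{k-1})}. \tag{5.1}$$
If $N<n$, then $r_N>0$ almost surely. Choose such a $G$ with $\|G\|\le1/3$, and a unit vector $u\perp V_N$ with $\langle b,u\rangle\ne0$. The map
$$F_1(x)=(I-uu^*)Jx-b \tag{5.2}$$
has no zero, and it agrees with $F_0$ at all query points. This proves (i).

For (ii), note that $N\ge1$. We may therefore assume that $n$ is large and $N\le n/8$. All terms $o(1)$ refer to $n\to\infty$, uniformly in $N$.

The numerator in (5.1) is the norm of a shifted Gaussian vector of dimension at least $n/2$. By Anderson's inequality and the chi-square tail bound, it is at least $1/16$ except with probability $e^{-cn}$. The denominator is at most $2$ if $\|G\|\le1/3$. So, with probability $1-o(1)$,
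$$|F_0(x)|\ge32^{-N}/8\qquad\text{at every query point }x. \tag{5.3}$$

*Step 2: dependence on $n$.* Let $u$ in (5.2) now be uniform on the unit sphere and independent of $G$. Almost surely $F_1$ has no zero. In a run on $F_1$ we have $a_k=(I-uu^*)(v_k-g_k)$. Let $P_k$ be the orthogonal projection onto
$$W_k=\operatorname{span}(v_1,\dots,v_k,a_1,\dots,a_{k-1}),$$
and let $s_k=|P_ku|$.

Given $a_1,\dots,a_{k-1}$, the law of $u$ is invariant under the linear isometries fixing all $v_i,a_i$ with $i<k$. This follows by induction: the conditional law of $(u,a_k)$ is then invariant under the isometries fixing $W_k$, and conditioning on $a_k$ leaves invariance under those which also fix $a_k$.

Let $Z$ be the squared norm of the component of $g_k$ orthogonal to $W_k+\mathbb Ku$. Given $u$ and the past, $Z$ is a scaled chi-square variable with at least $n/2$ degrees of freedom. It is independent of the component of $a_k$ in $W_k+\mathbb Ku$. Its density is unimodal and at most $c\sqrt n$, and $E(1/Z)\le c$.

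Since $a_k\perp u$, the squared norm of the projection of $u$ onto $W_k+\mathbb Ka_k$ is at most $s_k^2(1+|P_ka_k|^2/Z)$. The factor in parentheses has conditional mean at most $c$. By invariance, adjoining $v_{k+1}$ adds at most $2/n$ in the mean. Since $Es_1^2=1/n$, we obtain
$$Es_k^2\le c^k/n. \tag{5.4}$$

We compare the laws of $a_k$ for $F_0$ and $F_1$, given the same past. Both are invariant under the isometries fixing $W_k$. Their total variation distance is therefore that between the two laws of
$$\big(P_ka_k,\ |(I-P_k)a_k|^2\big).$$
By convexity, it suffices to bound the latter distance for fixed $u$ and then average.

Suppose $s_k\le1/2$. In both models the second entry is $Z$ plus a nonnegative term of mean at most $s_k^2+\tau^2$. Since $Z$ is independent of that term and of the first entry, deleting the term changes each law by at most $c\sqrt n(s_k^2+\tau^2)$.

The two Gaussian laws of $P_ka_k$ differ only in the direction of $P_ku$. There the means differ by at most $s_k^2$, and the variances are $\tau^2$ and $\tau^2(1-s_k^2)$. Altogether, the distance is at most
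$$c(\sqrt n\,s_k^2+n^{-1/2}).$$
This bound is trivial if $s_k>1/2$.

Sum over $k$ and use (5.4). The laws of the two runs differ by at most $c^N/\sqrt n$. For a verifier they must differ by at least $1/2-o(1)$. Hence
$$\log n\le cN. \tag{5.5}$$

*Step 3: a second pair of random equations.* Use Lemma 5.2 with $p=1000N$ and $\rho=64^{-N}/n$. Put
$$\psi=3\psi_0^{\lceil20N\log(1/\rho)\rceil}.$$
Then $|\psi|\le3\rho^{13N}$ within distance $\rho^2$ of $\Sigma$. By (5.5), $\log(1/\rho)\le cN$, so
$$\deg\psi\le e^{cN}\quad(\mathbb K=\mathbb R),\qquad\deg\psi\le e^{cN^2}\quad(\mathbb K=\mathbb C). \tag{5.6}$$
Suppose that $D\ge\max(N,\deg\psi)$. We shall derive a contradiction.

Exact values could reveal even a tiny nonlinear term, so we mask it by a random polynomial
$$\chi(x)=\gamma\sum_{j=0}^N\Xi_jx^{\otimes j},\qquad\gamma=\rho^3n^{-5N}.$$
Here the $\Xi_j$ are $n\times n^j$ matrices with independent standard Gaussian entries. The Frobenius norm of $\Xi_j$ has mean at most $n^{(j+1)/2}$. By Markov's inequality, $\chi$ and its first two derivatives are bounded by $\rho^3$ on $\Omega$ with probability $1-o(1)$.

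Let $(u,u')$ be a uniformly distributed orthonormal pair, with $G$, $\chi$ and $(u,u')$ independent. Put
$$z(x)=\langle F_0(x),u\rangle,\qquad F_2=F_0+\chi,\qquad F_3=F_2+\psi(z(\cdot))\,u'.$$
With probability $1-o(1)$, $F_2\in\mathcal G$ and $F_3$ has no zero in $\Omega$. Indeed, at a zero of $F_3$ we would have $|z(x)|=|\langle\chi(x),u\rangle|\le\rho^3$, and hence $|\psi(z(x))|\ge3>|F_2(x)|$.

Call a query $x$ *safe* if $z(x)\in\Sigma$. Given $\chi$, a run on $F_2$ is a run of an algorithm on $F_0$, so (5.3) applies. Its queries are independent of $u$. On the event (5.3), each query has $|z(x)|<\rho$ with probability at most $c\sqrt n\,32^N\rho$. In the complex case it has $|\arg z(x)|<3\pi/p$ with probability $3/p$. Also $|z|\le2$ on $\Omega$ if $\|G\|\le1/3$. Hence all queries are safe with probability at least $0.997-o(1)$.

*Step 4: safe queries do not distinguish $F_2$ from $F_3$.* Condition on $G$ with $\|G\|\le1/3$, on $u$ and $u'$, and on the components of $\chi$ orthogonal to $u'$. The remaining randomness is the scalar polynomial $\chi'=\langle\chi,u'\rangle$, whose coefficient vector is $\gamma$ times a standard Gaussian vector. In effect the verifier observes $\chi'$ in one model and $\chi'+\psi\circ z$ in the other. We may assume that it never repeats a query.

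Let $x^{(1)},\dots,x^{(i)}$ be safe, with $i\le N$, and put $t_j=z(x^{(j)})$. Write the divided differences of $\psi$ as contour integrals over the boundary of the union of the discs $|t-t_j|<\rho^2$. This boundary has length at most $2\pi N\rho^2$ and stays at distance at least $\rho^2$ from every $t_j$. Therefore
$$|\psi[t_1,\dots,t_j]|\le3N\rho^{11N}.$$

Substitute $z(x)$ in Newton's interpolation formula. This gives a polynomial $Q(x)$ of degree less than $N$ which agrees with $\psi\circ z$ at these queries. The sum of the Euclidean norms of the coefficient tensors is submultiplicative, and it is at most $4$ for each factor $z(x)-t_j$. Thus $Q$ has a coefficient vector of norm at most
$$3N^24^N\rho^{11N}\le\rho^{11N-1}\le\gamma n^{-2}.$$
At these points, adding $\psi\circ z$ is therefore the same as shifting the standard Gaussian vector by a vector of norm at most $n^{-2}$.

The evaluation functionals at these distinct points are linearly independent on polynomials of degree at most $N$. Orthonormalize them in the order of the queries. Given the same preceding observations, the $i$th observation is then Gaussian with the same variance in both models, and its two means differ by at most $n^{-2}$ standard deviations.

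Hence the runs can be coupled to agree until the first unsafe query, except with probability $N/n^2$. It follows that $F_3$ is accepted with probability at least $3/4-0.003-o(1)$. The definition of a verifier bounds this probability by $1/4+o(1)$, a contradiction.

Thus $D<\max(N,\deg\psi)$. Together with (5.5) and (5.6), this proves (ii). Q.E.D.

We close with the limits of these results. They count exact evaluations, and the numerical exponents in §§2–4 were chosen for short proofs rather than for practical use. Lemma 4.1 does not cover the boundary case $h=1/2$. When the quantities (1.3) exceed $n$, the optimal order is not determined here.
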